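# The Sample Complexity of Conditional Independence Testing with Independent Heavy-Tailed Conditioning Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (NeurIPS 2023) analyze a nearest-neighbor test of conditional independence (CI) under a bound $\beta$ on the curvature of $p(x|z)$. They report good behavior on high-dimensional data and on heavy-tailed data. This article determines how far any test can combine these properties when the heavy tails are in the conditioning variable. Let $Z$ have $d$ i.i.d. coordinates with a known symmetric, positive, continuous density, and fix $\beta$. Let $n^*$ be the smallest sample size at which a test, valid over all nulls obeying the curvature bound, detects a fixed correlated Gaussian pair $(X,Y)$ that is independent of $Z$.

We prove that $n^*$ is polynomially bounded in $d$ if and only if the coordinate law satisfies a Poincaré inequality. For densities with tails $e^{-|z|^a}$, $0<a<1$, and conditional mutual information $I$, we obtain
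$$\log n^*\sim \frac{2\beta}{a^2(e^{2I}-1)}(\log d)^{2/a-1}.$$
For densities of order $(1+|z|)^{-1-a}$, $a>0$, we obtain $\log n^*\asymp d^{2/(a+2)}(\log d)^{a/(a+2)}$. The lower bounds hide a confounder in the largest coordinates of $Z$. The matching test discards every observation that has a large coordinate.

## 1 Introduction

CI testing asks for a decision, based on $n$ i.i.d. copies of $(X,Y,Z)$, between
$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad H_1: X\not\!\perp\!\!\!\perp Y\mid Z .$$
Li et al. [1] combine a classifier-based estimator of conditional mutual information (CMI) with $k$-nearest-neighbor local sampling. They present the method as suited to high-dimensional $Z$ and robust to heavy tails. Their theory fixes the distribution and lets $n\to\infty$. In their simulations, the heaviest-tailed $Z$ has i.i.d. Laplace coordinates, and Cauchy variables enter only as noise in $X$ and $Y$. Their smoothness assumptions on $p(x|z)$ and $p(z)$, however, allow much heavier tails in $Z$. Could a better test handle those tails in high dimension?

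We answer this for $Z\sim\mu^{\otimes d}$ and real $X,Y$, under the curvature assumption of [1] with a constant $\beta$ that does not depend on $d$. The test must control the type I error over all such nulls. It needs power against only one alternative, $Q_\rho$, under which $(X,Y)$ is standard bivariate normal with correlation $\rho\in(0,1)$ and is independent of $Z$. This alternative has CMI $I=-\frac12\log(1-\rho^2)$. The answer depends on $\beta$ and $\rho$ through
$$\Lambda:=\frac{\beta(1-\rho^2)}{\rho^2}=\frac{\beta}{e^{2I}-1}.\tag{1}$$

Laplace tails turn out to be the limit. They permit a polynomial sample size. If $\mu$ has no exponential moment, no polynomial sample size suffices, however small $\beta$ is and however large $I$ is. Beyond this limit, we find $\log n^*$ with its exact leading constant for a class containing stretched-exponential and log-normal tails. For power-law tails we find it up to constant factors. For example, Cauchy coordinates require $\exp\{\Theta(d^{2/3}\log^{1/3}d)\}$ samples.

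## 2 Related Work

### 2.1 Limits of CI testing

Shah and Peters [3] showed that a test valid for all absolutely continuous nulls has no power beyond its level. Sutherland [7] studies the pointwise version of that question. Smoothness restores testability: [4] gives minimax rates for low-dimensional $Z$, and [5, 6] analyze local permutation tests. The curvature assumption of [1] appears earlier in Sen et al. [2]. To our knowledge, no previous result determines how the sample complexity depends on the tails of $Z$ as $d$ grows.

### 2.2 Lipschitz functions in high dimension

The closest work is by Bizeul and Klartag [8]. They obtain minimax rates for Lipschitz regression under Gaussian and certain other log-concave designs, using low-degree projections and entropy bounds. Log-concave laws have exponential moments, so they exclude the heavy-tailed regimes studied here.

Several of our ingredients are known:

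- High-degree components behave like noise at limited sample sizes in the analysis of kernel regression in [12].
- Explained variance can be estimated from about the square root of the number of features [9, 10]. The U-statistic we use for residual covariances is of the type in [11].
- Dimension-free concentration for $\mu^{\otimes d}$ is equivalent to a Poincaré inequality [13, 14]. Theorem 5 is a testing analogue. Concentration for heavy-tailed products is studied in [15].
- Our one-dimensional estimates follow Muckenhoupt [16], and the sine–cosine product features appear in [17].

The main new step is a null that stays Lipschitz and indistinguishable from $Q_\rho$ at superpolynomial sample sizes, together with a trimming rule that matches it.

## 3 A Hidden Confounder and a Trimmed Test

Let $q$ be the density of $\mu$. Write $\tau(t)=\mu((t,\infty))$ for the tail and $\ell(t)=\tau(t)/q(t)$ for the Mills ratio. The Euclidean norm is $|\cdot|$.

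### 3.1 The null distributions

For $f:\mathbb R^d\to\mathbb R$ and $c\in(\rho,1)$, let $P_f$ be the law of $(X,Y,Z)$ with
$$X=cf(Z)+\sqrt{1-c^2}\,\epsilon_1,\qquad Y=(\rho/c)f(Z)+\sqrt{1-\rho^2/c^2}\,\epsilon_2,\tag{2}$$
where $\epsilon_1,\epsilon_2$ are independent standard normals, independent of $Z$. Then $P_f$ satisfies $H_0$. If the values of $f$ at the sample points were i.i.d. standard normal given those points, the data would have law $Q_\rho^n$.

We therefore take $f$ random. For $\vartheta\in\mathbb R^d$ and $S\subseteq\{1,\dots,d\}$, put
$$\Psi_S(\vartheta)=\prod_{j\in S}\sin\vartheta_j\prod_{j\notin S}\cos\vartheta_j .$$
The vector $\Psi=(\Psi_S)_S$ has unit length. Let $\Psi^+$ be its restriction to $|S|\ge k$. For an odd function $\theta$, set $\vartheta(z)=(\theta(z_1),\dots,\theta(z_d))$. With $G$ a standard Gaussian vector, define
$$F(\vartheta)=\langle G,\Psi^+(\vartheta)\rangle,\qquad N(z)=|\Psi^+(\vartheta(z))|,\qquad f_G(z)=F(\vartheta(z))/N(z),\tag{3}$$
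and put $f_G=0$ where $N=0$. If $\mu$ is heavy-tailed, $\theta$ can be supported in the tails and vary slowly there. This allows a large degree $k$ with a small gradient.

### 3.2 The testing procedure

Let $A(t)$ be the least constant such that
$$\int_0^\infty h^2q\le A(t)\int_0^\infty (h')^2q\tag{4}$$
for all Lipschitz $h$ that vanish at $0$ and are constant on $[t,\infty)$. Choose $t$ with $\delta:=2\tau(t)\le1/2$, a number $A\ge A(t)$, and $\eta>0$. Put
$$k=\lceil(1+\eta)^2\Lambda A\rceil,\quad M=\lceil k/\eta\rceil,\quad B=2M\lceil\log_2(1/\delta)\rceil,\quad \rho_0^2=\frac{\beta}{\beta+(1+\eta)\Lambda}.$$
Since $\rho^2=\beta/(\beta+\Lambda)$, we have $\rho_0<\rho$.

Cut $[0,t]$ into blocks at the points where $\tau$ equals $1/4,1/8,\dots$. Cut each block into $M$ bins of equal mass, and reflect about $0$. This gives $B$ bins. Let $\nu$ be $\mu$ conditioned on $[-t,t]$. Let $\mathcal V\subset L^2(\nu^{\otimes d})$ be spanned by the constant and the products of at most $k-1$ bin indicators of distinct coordinates. Denote the orthogonal projection onto $\mathcal V$ by $\Pi$ and its kernel by $\Pi(z,z')$.

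Let $\psi(x)=\max\{-1,\min\{1,x/x_0\}\}$. Take $x_0$ so large that, under $Q_\rho$,
$$D_0:=\mathrm{Cov}(\psi(X),\psi(Y))^2-\rho_0^2\,\mathrm{Var}\,\psi(X)\,\mathrm{Var}\,\psi(Y)>0.$$

---
**Algorithm 1** Trimmed residual-correlation test

**Input:** Samples $(X_i,Y_i,Z^{(i)})$, $i\le n$. **Parameter:** An integer $n_0\ge2$.

1. Discard every sample with $Z^{(i)}\notin[-t,t]^d$. If fewer than $n_0$ remain, accept $H_0$. Otherwise keep the first $n_0$.
2. Put $U_i=\psi(X_i)$ and $W_i=\psi(Y_i)$, and compute
$$\hat c_{UW}=\frac1{n_0}\sum_iU_iW_i-\frac1{n_0(n_0-1)}\sum_{i\ne j}U_iW_j\,\Pi(Z^{(i)},Z^{(j)}).$$
3. Compute $\hat c_{UU}$ and $\hat c_{WW}$ in the same way.
4. Reject $H_0$ if $\hat c_{UW}^2-\rho_0^2\,\hat c_{UU}\hat c_{WW}>D_0/2$.
---

## 4 Theoretical Results

All proofs are in the Supplementary Materials. The first assumption is the curvature condition of [1].

**Assumption 1 (Curvature of $p(x|z)$).** There is $\epsilon>0$ such that, for every $z\in\mathbb R^d$, the map $z'\mapsto D_{KL}(p(\cdot|z)\,\|\,p(\cdot|z'))$ is twice differentiable on $|z'-z|\le\epsilon$, and the largest eigenvalue of its Hessian there lies in $[0,\beta]$.

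The radius $\epsilon$ is unspecified in [1], and we allow it to depend on the distribution. The divergence is minimized at $z'=z$, so Taylor's theorem gives
$$D_{KL}(p(\cdot|z)\,\|\,p(\cdot|z'))\le\tfrac\beta2|z-z'|^2\qquad\text{for }|z-z'|\le\epsilon.\tag{5}$$

**Assumption 2 (Design).** $Z\sim\mu^{\otimes d}$, where $\mu$ is fixed and known, with a symmetric, positive, continuous density on $\mathbb R$.

The *size* of a test is the supremum of its rejection probability over all laws satisfying $H_0$ and Assumptions 1 and 2. Its *power* is its rejection probability under $Q_\rho$. Fix $\alpha\in(0,1/2)$, $\beta>0$ and $\rho\in(0,1)$. Let $n^*(d)$ be the least $n$ for which some possibly randomized test has size at most $\alpha$ and power at least $1-\alpha$. Limits are taken as $d\to\infty$.

Two lemmas justify Algorithm 1. The first is a form of the Cramér–Rao inequality.

**Lemma 1.** *Under Assumption 1, let $\psi$ be measurable with $|\psi|\le1$. Then $m(z)=E[\psi(X)|Z=z]$ is Lipschitz, and $|\nabla m(z)|^2\le\beta\,\mathrm{Var}(\psi(X)|Z=z)$ almost everywhere.*

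Let $C_P(\mu)\in(0,\infty]$ be the least $C$ such that $\mathrm{Var}_\mu h\le C\,E_\mu(h')^2$ for all bounded Lipschitz $h$.

**Lemma 2.** *Under Assumption 2, $A(t)\le4\max_{[0,t]}\ell^2$ and $\sup_tA(t)=C_P(\mu)$. Moreover, $\dim\mathcal V\le(dB)^{k-1}$, and every Lipschitz $m$ satisfies*
$$\|m-\Pi m\|_{L^2(\nu^{\otimes d})}^2\le\frac{(1+\eta)A}{k}\,E_{\nu^{\otimes d}}|\nabla m|^2 .$$

**Proposition 3 (Upper bound).** *With the notation of Section 3.2, there is $C=C(\alpha,\beta,\rho,\eta)$ such that*
$$\log n^*(d)\le2d\delta+\tfrac12(1+\eta)^2\Lambda A\log(dB)+C.$$

The first term pays for discarding observations, and the second for searching for a confounder among the rest.

The lower bound uses functions that nearly saturate an inequality like (4). Let $\varphi:\mathbb R\to[-1,1]$ be odd, Lipschitz and nonzero, with $v=E_\mu\varphi^2$. Given $A>0$ and $C_0\ge1$, put $r=\sqrt A/C_0$. Let $\varphi^*(z)$ be the Lipschitz constant of $\varphi$ on $[z-r,z+r]$. Call $\varphi$ an *$(A,C_0)$-profile* if
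$$\mathrm{Lip}(\varphi)\le C_0/\sqrt A,\qquad E_\mu(\varphi^*)^2\le v/A,\qquad\mu(\varphi^*>0)\le C_0v.\tag{6}$$

**Proposition 4 (Lower bound).** *Fix $\eta\in(0,1/10]$ and $C_0\ge1$. There are $A_0=A_0(\eta)\ge1$ and $c_0=c_0(\eta,C_0)>0$ with the following property. Let $\varphi_d$ be $(A_d,C_0)$-profiles with $\Lambda A_d\ge A_0$. Suppose that $K_d:=d\,E_\mu\varphi_d^2$ satisfies $K_d/(A_d+\log^2d)\to\infty$. If*
$$\log n\le u_d:=\min\Big\{c_0K_d,\ \tfrac12(1-5\eta)\Lambda A_d\log\frac d{\Lambda A_d}\Big\},$$
*then in dimension $d+1$ every test has power at most its size plus $o(1)$, uniformly over tests and such $n$. In particular, $\log n^*(d+1)>u_d$ for large $d$.*

These two bounds give the main results.

**Theorem 5 (Polynomial testability).** *If $C_P(\mu)<\infty$, then $n^*(d)\le d^{\Lambda C_P(\mu)/2+o(1)}$. If $C_P(\mu)=\infty$ and $n$ is bounded by a polynomial in $d$, then every test has power at most its size plus $o(1)$.*

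**Theorem 6 (Moderately heavy tails).** *Suppose that $\ell$ is continuously differentiable and nondecreasing for large $t$, that $\ell(t)\to\infty$, and that $\ell'(t)\log\log(1/\tau(t))\to0$. Let $t_d>0$ solve $d\,\tau(t_d)=\ell(t_d)^2$. Then*
$$\log n^*(d)=(2+o(1))\,\Lambda\,\ell(t_d)^2\log d .$$

**Theorem 7 (Power-law tails).** *Suppose that $q(z)(1+|z|)^{1+a}$ is bounded above and away from zero, for some $a>0$. There are $c_\mu,C_\mu>0$, depending only on $\mu$, such that for all large $d$,*
$$c_\mu\le\frac{\log n^*(d)}{d^{2/(a+2)}(\Lambda\log d)^{a/(a+2)}}\le C_\mu .$$

**Remark 1.** The lower bounds cover the test of [1] for every classifier, neighbor order and number of resamples. They concern uniform validity in growing dimension, so they neither use nor contradict the fixed-distribution statements there. Our nulls satisfy (5) for all $z,z'$, with no restriction on distance. The assumption of [1] on $p(z)$ also holds whenever $q$ is $C^2$ with $q,q',q''$ bounded.

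**Remark 2.** Increasing diffeomorphisms of $X$ and of $Y$ preserve the null class and the CMI. The theorems therefore hold unchanged if $Q_\rho$ is transformed to have Cauchy marginals. Heavy marginal tails in $X$ and $Y$ cost nothing, in contrast to heavy tails in $Z$.

**Remark 3.** The orders of the upper bounds on $\log n^*$ are not special to $Q_\rho$. Fix $|\psi|\le1$ and $c_1>0$. They hold uniformly over all alternatives that satisfy Assumptions 1 and 2 and have $\mathrm{Cov}(\psi(X),\psi(Y)|Z=z)\ge c_1$ for every $z$, with $\Lambda$ replaced by a constant times $\beta/c_1^2$. See Section A.3.

## 5 Examples

**Scenario I: Laplace and stretched-exponential tails.** For the standard Laplace law, $\ell=1$ on $[0,\infty)$. Lemma 2 and Theorem 5 give $n^*\le d^{2\Lambda+o(1)}$. A Poincaré inequality implies an exponential moment [13], so every law without one has superpolynomial $n^*$.

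If $q(t)\propto e^{-t^a}$ for large $t$, with $0<a<1$, integration by parts gives $\ell(t)\sim t^{1-a}/a$ and $\ell'(t)\sim(1-a)/(at^a)$. Theorem 6 applies with $t_d^a\sim\log d$.

**Scenario II: log-normal tails.** If $q(t)\propto t^{-1}e^{-(\log t)^2/2}$ for large $t$, then $\ell(t)\sim t/\log t$ and $\ell'(t)\sim1/\log t$, so Theorem 6 applies. For $y=\log t_d$, the defining equation reads $\log d=y^2/2+2y+O(\log y)$. Hence $y=\sqrt{2\log d}-2+o(1)$.

**Scenario III: Student and Cauchy tails.** Theorem 7 applies, with $a$ equal to the degrees of freedom. Trimming at $\delta=1/d$ would give only $\log n^*=O(d^{2/a}\log d)$. The order-optimal test trims much more and retains an expected fraction $\exp\{-\Theta(\log n^*)\}$ of its sample.

| Coordinates of $Z$ | $\log n^*(d)$ |
|---|---|
| Laplace | $\le(2\Lambda+o(1))\log d$ |
| Tails $e^{-\lvert z\rvert^a}$, $0<a<1$ | $\sim2\Lambda a^{-2}(\log d)^{2/a-1}$ |
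| Log-normal tails | $\sim\Lambda\exp(\sqrt{8\log d}-4)$ |
| Student $t_a$ (Cauchy: $a=1$) | $\asymp d^{2/(a+2)}(\Lambda\log d)^{a/(a+2)}$ |

## 6 Conclusion

Under a fixed curvature bound and the product designs of Assumption 2, polynomial-sample CI testing extends to the Laplace coordinates used in [1], but to no law lacking an exponential moment. For the heavier tails in Theorems 6 and 7, the cost is governed by the Mills ratio at an extreme quantile. We have not determined the leading constant for power-law tails. The upper bounds use knowledge of $\mu$, and dependent coordinates remain open.

# Supplementary Materials

## A Theoretical results

We use four standard facts [18, 19].

- **Chernoff bounds.** Let $\Sigma$ be a sum of independent $[0,b]$-valued variables, and let $0<\eta\le1$. If $E\Sigma\le m$, then $P(\Sigma>(1+\eta)m)\le e^{-\eta^2m/(3b)}$. If $E\Sigma\ge m$, then $P(\Sigma<(1-\eta)m)\le e^{-\eta^2m/(2b)}$.
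- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Lw$ with probability at most $e^{-w^2/2}$.
- **Sudakov–Fernique.** If one centered separable Gaussian process has $L^2$ increments no larger than another's, its expected supremum is no larger.
- **McShane extension.** A real $L$-Lipschitz function on a subset of $\mathbb R^d$ has an $L$-Lipschitz extension to $\mathbb R^d$.

### A.1 Proof of Lemma 1

Write $\sigma^2(z)=\mathrm{Var}(\psi(X)|Z=z)$. For $|\lambda|\le1$ and $|z'-z|\le\epsilon$, the Donsker–Varadhan inequality and (5) give
$$\begin{aligned}\lambda\{m(z')-m(z)\}&\le\tfrac\beta2|z'-z|^2+\log E\big[e^{\lambda(\psi(X)-m(z))}\,\big|\,Z=z\big]\\&\le\tfrac\beta2|z'-z|^2+\tfrac12\lambda^2\sigma^2(z)+C|\lambda|^3,\end{aligned}$$
with $C$ absolute. Take $\lambda=\pm\kappa|z'-z|$. The choice $\kappa=1$ gives a uniform local Lipschitz bound, hence a global one. At a point of differentiability, letting $z'\to z$ gives $|\nabla m(z)|\le\beta/(2\kappa)+\kappa\sigma^2(z)/2$ for every $\kappa>0$. Take the infimum over $\kappa$. ∎

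### A.2 Proof of Lemma 2

**The constant $A(t)$.** For $h$ as in (4), integration by parts gives
$$\int_0^\infty h^2q=2\int_0^thh'\tau\le2\max_{[0,t]}\ell\cdot\Big(\int_0^\infty h^2q\Big)^{1/2}\Big(\int_0^\infty (h')^2q\Big)^{1/2}.$$
This proves the first claim. Extending $h$ to an odd function shows that $A(t)\le C_P(\mu)$.

Now let $h$ be Lipschitz on $[-t,t]$. Extend it by constants, and apply (4) to $h-h(0)$ on each half-line. This yields
$$\mathrm{Var}_\nu h\le A(t)\,E_\nu(h')^2.\tag{7}$$
Letting $t\to\infty$ gives $C_P(\mu)\le\sup_tA(t)$.

**One coordinate.** For $s\le t$, apply (4) to $h(y)=\int_0^{\min(y,s)}1/q$. This gives $\tau(s)\int_0^s1/q\le A$. A block with right endpoint $s$ has mass at most $\tau(s)$, so every bin $J$ satisfies $\mu(J)\int_J1/q\le A/M$. If $h_J$ is the mean of a Lipschitz function $h$ on $J$, then
$$\int_J(h-h_J)^2q\le\mu(J)\Big(\int_J|h'|\Big)^2\le\frac AM\int_J(h')^2q.\tag{8}$$

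Decompose $L^2(\nu)=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$ into the constants, the centered functions that are constant on bins, and the remainder. Adding (7) to $k$ times the sum of (8) over bins gives
$$\|h_1\|^2+k\|h_2\|^2\le(1+\eta)A\,E_\nu(h')^2,\tag{9}$$
where $h_i$ is the component of $h$ in $\mathcal H_i$.

**Tensorization.** Write $m=\sum_\sigma m_\sigma$ for the corresponding orthogonal decomposition over $\sigma\in\{0,1,2\}^d$. Apply (9) in each coordinate, integrate over the other coordinates, and sum:
$$\sum_\sigma\big(\#\{j:\sigma_j=1\}+k\,\#\{j:\sigma_j=2\}\big)\|m_\sigma\|^2\le(1+\eta)A\,E|\nabla m|^2 .$$
The components with weight less than $k$ make up exactly $\mathcal V$, which proves the approximation bound. Finally, $\dim\mathcal V=\sum_{j<k}\binom dj(B-1)^j\le(dB)^{k-1}$. ∎

### A.3 Proof of Proposition 3

Given which observations are retained, the retained ones are i.i.d., with $Z\sim\nu^{\otimes d}$ and unchanged conditional laws. Expectations below refer to this distribution. Put $m=E[U|Z]$ and $g=E[W|Z]$. The mean of $\hat c_{UW}$ is
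$$c_{UW}=E[UW]-\langle\Pi m,\Pi g\rangle=E\,\mathrm{Cov}(U,W|Z)+\langle m-\Pi m,g-\Pi g\rangle,\tag{10}$$
and similarly for $c_{UU}$ and $c_{WW}$. All three lie in $[-1,1]$. Let $D=c_{UW}^2-\rho_0^2c_{UU}c_{WW}$.

**Separation.** Under $Q_\rho$, the functions $m$ and $g$ are constant, so $D=D_0$. Under the null, put $x=\|m-\Pi m\|^2$. Lemmas 1 and 2 give
$$x\le\frac{\beta}{(1+\eta)\Lambda}\,E\,\mathrm{Var}(U|Z)=\frac{\beta}{(1+\eta)\Lambda}(c_{UU}-x),$$
so $x\le\rho_0^2c_{UU}$. Also $\|g-\Pi g\|^2\le c_{WW}$. The conditional covariance in (10) vanishes, so Cauchy–Schwarz gives $D\le0$.

**Estimation.** We have $|U|,|W|\le1$ and $E\,\Pi(Z,Z')^2=\dim\mathcal V$ for independent $Z,Z'$. Thus the symmetrized kernel of each U-statistic in Algorithm 1 has second moment at most $\dim\mathcal V$. Its conditional mean given one observation has second moment at most $1$, since $\|\Pi m\|,\|\Pi g\|\le1$. By Hoeffding's variance formula, each U-statistic has variance at most
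$$\frac4{n_0}+\frac{2\dim\mathcal V}{n_0(n_0-1)}.$$

Take $n_0=\lceil C_1\sqrt{\dim\mathcal V}\rceil$ with $C_1=C_1(\alpha,D_0)$ large. By Chebyshev's inequality, the statistic in step 4 differs from $D$ by less than $D_0/2$ with probability at least $1-\alpha/2$. If $n\ge C_2(\alpha)\,n_0(1-\delta)^{-d}$, then at least $n_0$ observations are retained with probability at least $1-\alpha/2$.

The test therefore has the required size and power. The stated bound follows from $-\log(1-\delta)\le2\delta$, Lemma 2, and $k-1\le(1+\eta)^2\Lambda A$. ∎

For Remark 3, take $\eta=1$ and $k=\lceil18\beta A/c_1^2\rceil$; the proof of Lemma 2 holds for every integer $k\ge1$. The inner product on the right of (10) is then at most $c_1/3$ in absolute value under both hypotheses. It suffices to reject when $\hat c_{UW}>c_1/2$.

### A.4 Proof of Proposition 4

Drop the subscript $d$. Replacing $Z$ by $\sqrt\Lambda Z$ changes $\beta$ to $\beta/\Lambda$ and turns an $(A,C_0)$-profile into a $(\Lambda A,C_0)$-profile. We may therefore assume $\Lambda=1$. Since $K\le d$, the hypotheses give $d/A\to\infty$ and $u\to\infty$.

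Use the construction (3) with
$$\theta=\lambda\varphi,\qquad\lambda=(1-\eta)\sqrt{A/K}\to0,\qquad k=(1-4\eta)A.$$
Here $k$ need not be an integer. Set
$$\theta^*=\lambda\varphi^*,\quad b=\frac{C_0}{\sqrt K},\quad R=12\sqrt u,\quad s=\lfloor R^2/r^2\rfloor,\quad w=\sqrt{4u+2s\log(d+1)}.$$
Then $\mathrm{Lip}(\theta)\le b$. Since $u\le\frac12A\log d$, we have $s\le72C_0^2\log d$, and so $s\log(d+1)=o(K)$. Together with $u\le c_0K$, this gives
$$b\sqrt u\le C_0\sqrt{c_0},\qquad bw\le2C_0\sqrt{c_0}+o(1),\qquad b\sqrt s=o(1).\tag{11}$$

**Step 1: derivatives of the features.** For a vector $\varepsilon$ of independent random signs,
$$\langle\Psi(\vartheta),\Psi(\vartheta')\rangle=\prod_j\cos(\vartheta_j-\vartheta_j')=E\,e^{i\langle\varepsilon,\vartheta-\vartheta'\rangle}.$$
Differentiating in both arguments gives, for all directions $h,e$,
$$|\partial_h\Psi|=|h|,\qquad|\partial_h\partial_e\Psi|^2=E\langle\varepsilon,h\rangle^2\langle\varepsilon,e\rangle^2\le3|h|^2|e|^2.\tag{12}$$
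The same upper bounds hold for $\Psi^+$. In particular, $\nabla F(\vartheta)$ is Gaussian with covariance at most the identity, and $N$ is $b$-Lipschitz.

**Step 2: typical points.** Let $\mathcal J(z)=\{j:\theta^*(z_j)>0\}$. Call $z$ *typical* if
$$\sum_j\sin^2\theta(z_j)\ge(1-3\eta)A,\qquad\sum_j\theta^*(z_j)^2\le1-\eta,\qquad|\mathcal J(z)|\le2C_0K.$$
For $Z\sim\mu^{\otimes d}$ and large $d$, (6) gives the following bounds.

- The first sum has mean at least $(1-2\eta)A$ and terms at most $A/K$.
- The second has mean at most $(1-\eta)^2$ and terms at most $C_0^2/K$.
- The count $|\mathcal J(Z)|$ has mean at most $C_0K$.

By the Chernoff bounds, $Z$ is atypical with probability at most $3e^{-c'K}$, where $c'=c'(\eta,C_0)>0$. This is at most $3e^{-2u}$ if $c_0\le c'/2$.

The number $\Psi_S(\vartheta)^2$ is the probability of obtaining $S$ when each $j$ is included independently with probability $\sin^2\vartheta_j$. For typical $z$, another Chernoff bound therefore gives $N(z)^2\ge1-e^{-\eta^2A/4}$. Choose $A_0$ so that
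$$N(z)\ge1-\eta/4\qquad\text{for all typical }z.\tag{13}$$

**Step 3: good points.** Fix a typical $z$, and write $\vartheta=\vartheta(z)$ and $\gamma=\nabla F(\vartheta)$. Call $z$ *good for $G$* if the following four conditions hold.

(a) $|F(\vartheta)|\le2\sqrt u$.

(b) $\big(\sum_j\gamma_j^2\,\theta^*(z_j)^2\big)^{1/2}\le\sqrt{1-\eta}+bw$.

(c) $\big(\sum_{j\in T}\gamma_j^2\big)^{1/2}\le\sqrt s+w$ whenever $|T|\le s$.

(d) Whenever $|T|\le s$ and $h$ is supported on $\mathcal J(z)\cup T$ with $|h|\le bR$,
$$|F(\vartheta+h)-F(\vartheta)-\langle\gamma,h\rangle|\le5bR\big(\sqrt{2C_0K+s}+w\big)|h|.$$

By Gaussian concentration, (a) fails with probability at most $2e^{-2u}$, and (b) with probability at most $e^{-2u}$. There are at most $(d+1)^s$ sets $T$, so (c) fails with probability at most $(d+1)^se^{-w^2/2}=e^{-2u}$.

For (d), fix $T$ and put $\varrho=bR$. Consider the process
$$\xi(h,e)=\langle\nabla F(\vartheta+h)-\nabla F(\vartheta),e\rangle,$$
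indexed by $|h|\le\varrho$ and $|e|\le1$, both supported on $\mathcal J(z)\cup T$. By (12),
$$E\,\xi(h,e)^2\le3\varrho^2,\qquad E\{\xi(h,e)-\xi(h',e')\}^2\le6|h-h'|^2+6\varrho^2|e-e'|^2.$$
Compare $\xi$ with $\sqrt6\,(\langle G_1,h\rangle+\varrho\langle G_2,e\rangle)$, where $G_1,G_2$ are independent standard Gaussian vectors. Sudakov–Fernique gives $E\sup\xi\le2\sqrt6\,\varrho\sqrt{2C_0K+s}$.

The supremum is a $\sqrt3\varrho$-Lipschitz function of $G$. Hence $\sup\xi\le5\varrho(\sqrt{2C_0K+s}+w)$, except with probability $e^{-w^2/2}$. Integrating along the segment from $\vartheta$ to $\vartheta+h$ gives the inequality in (d). A union bound over $T$ shows that (d) fails with probability at most $e^{-2u}$.

Counting atypical points as not good, we conclude that
$$P_{G,Z}(Z\text{ is not good for }G)\le8e^{-2u}.\tag{14}$$

**Step 4: $f_G$ is Lipschitz on its good set.** Let $z,z'$ be good, and put $\Delta=|z-z'|$. By (a) and (13), $|f_G|\le3\sqrt u$ at both points. If $\Delta\ge R$, this already gives $|f_G(z)-f_G(z')|\le\Delta/2$.

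Suppose $\Delta<R$. The set $T=\{j:|z_j-z_j'|>r\}$ has at most $s$ elements. Let $h=\vartheta(z')-\vartheta(z)$. For $j\notin T$ we have $|h_j|\le\theta^*(z_j)|z_j-z_j'|$, and for every $j$ we have $|h_j|\le b|z_j-z_j'|$. Thus $h$ is supported on $\mathcal J(z)\cup T$, and $|h|\le b\Delta\le bR$.

Apply Cauchy–Schwarz with (b) off $T$ and with (c) on $T$, and bound the remainder by (d). This gives
$$|F(\vartheta(z'))-F(\vartheta(z))|\le\Big\{\sqrt{1-\eta}+2bw+b\sqrt s+5b^2R\big(\sqrt{2C_0K+s}+w\big)\Big\}\Delta.$$
By (11), for $c_0\le1$ the factor in braces is at most $1-\eta/2+C\sqrt{c_0}+o(1)$, where $C$ depends only on $C_0$.

The normalization contributes
$$|F(\vartheta(z))|\,\big|N(z)^{-1}-N(z')^{-1}\big|\le3b\sqrt u\,\Delta\le3C_0\sqrt{c_0}\,\Delta.$$
Since $(1-\eta/2)/(1-\eta/4)\le1-\eta/4$, we may fix $c_0=c_0(\eta,C_0)$ so small that, for large $d$, the function $f_G$ is $L$-Lipschitz on its good set with $L=1-\eta/8$.

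**Step 5: passing to admissible nulls.** From now on $Z$ has an additional independent coordinate, which all our functions ignore. As $\Lambda=1$, we have $\beta=\rho^2/(1-\rho^2)$. Choose $c\in(\rho,1)$ in (2) with $c^2L^2/(1-c^2)<\beta$.

Let $f$ be smooth and $L$-Lipschitz with bounded Hessian. Under $P_f$, the divergence in Assumption 1 equals $c^2\{f(z')-f(z)\}^2/\{2(1-c^2)\}$. Its Hessian in $z'$ is
$$\frac{c^2}{1-c^2}\Big[\nabla f(z')\nabla f(z')^{\top}+\{f(z')-f(z)\}\nabla^2f(z')\Big].$$
For sufficiently small $\epsilon$, the largest eigenvalue is at most $\beta$ whenever $|z-z'|\le\epsilon$. It is nonnegative because the unused coordinate supplies a zero eigenvalue. So $P_f$ is an admissible null.

Let $\chi$ be a test of size $\alpha_\chi$. By mollification, any $L$-Lipschitz function on $\mathbb R^d$ is a uniform limit of functions $f$ as above. The noise in (2) is nondegenerate, so the corresponding laws $P_f^n$ converge in total variation. Hence $E_{P_f^n}\chi\le\alpha_\chi$ for every $L$-Lipschitz $f$ on $\mathbb R^d$.

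For each $G$, apply this to a McShane extension of $f_G$ from its good set. The data generated by $f_G$ and by its extension can be coupled to agree whenever all $n$ design points are good. Averaging over $G$ and using (14), we obtain
$$E_GE_{P_{f_G}^n}\chi\le\alpha_\chi+8ne^{-2u}\le\alpha_\chi+8e^{-u}.\tag{15}$$

**Step 6: indistinguishability.** Put $x=E_\mu\sin^2\theta\le A/d$. Since $\theta$ is odd and $\mu$ is symmetric, $E_\mu[\sin\theta\cos\theta]=0$. The variables $\Psi_S(\vartheta(Z))$ are therefore orthogonal. Their second moments are $\pi_S=x^{|S|}(1-x)^{d-|S|}$, which sum to $1$. For independent $Z,Z'$, it follows that
$$E\langle\Psi^+(\vartheta(Z)),\Psi^+(\vartheta(Z'))\rangle^2=\sum_{|S|\ge k}\pi_S^2\le x^k.$$

Let $\mathcal E$ be the event that all $n$ design points are typical, so $P(\mathcal E^c)\le3e^{-u}$. Given a design in $\mathcal E$, the vector $(f_G(Z^{(i)}))_{i\le n}$ has law $\mathcal N(0,\Gamma)$, where $\Gamma$ has unit diagonal. By (13) and the definition of $u$,
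$$E\big[\|\Gamma-\mathrm{Id}\|_F^2\,\mathbf 1_{\mathcal E}\big]\le2n^2(A/d)^{(1-4\eta)A}\le2(A/d)^{\eta A}\to0.$$

If $\|\Gamma-\mathrm{Id}\|_F\le1/2$, the Gaussian KL formula bounds the divergence of $\mathcal N(0,\Gamma)$ from $\mathcal N(0,\mathrm{Id})$ by $\frac12\|\Gamma-\mathrm{Id}\|_F^2$. With Pinsker's inequality, the total variation distance is thus at most $2\|\Gamma-\mathrm{Id}\|_F$ in all cases.

Replacing $\Gamma$ by the identity turns (2) into $Q_\rho^n$. Therefore $d_{TV}(E_GP_{f_G}^n,Q_\rho^n)\to0$. Combined with (15), this gives $E_{Q_\rho^n}\chi\le\alpha_\chi+o(1)$. ∎

In the remaining proofs, the shift from $d$ to $d+1$ does not affect the stated asymptotics.

### A.5 Proof of Theorem 5

If $C_P(\mu)<\infty$, apply Proposition 3 with $\delta=1/d$ and $A=C_P(\mu)$. Then $B=O(\log d)$, and $\eta>0$ is arbitrary.

Suppose $C_P(\mu)=\infty$, and fix any $A\ge A_0(1/10)/\Lambda$. By Lemma 2, some $h$ as in (4) has $\int_0^\infty h^2q>A\int_0^\infty(h')^2q$. Approximate $h'$ in $L^2[0,t]$ by a continuous function compactly supported in $(0,t)$. Integrate it, extend the result oddly, and multiply by a constant. This gives an odd $\varphi$ with $|\varphi|\le1$, with uniformly continuous derivative, and with $E_\mu(\varphi')^2<v/A$.

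As $C_0\to\infty$, $\varphi^*\to|\varphi'|$ uniformly. So $\varphi$ is an $(A,C_0)$-profile for some fixed $C_0$. Here $K_d=dv$, and Proposition 4 with $\eta=1/10$ gives $u_d\sim\frac14\Lambda A\log d$. Since $A$ can be arbitrarily large, every polynomial sample size is covered. ∎

### A.6 Proof of Theorem 6

Let $H=\log(1/\tau)$. Then $H'=1/\ell$, and the derivative of $\log\ell$ with respect to $H$ is $\ell'=o(1/\log H)$. In particular, $\log\ell=o(H)$.

For large $d$, the equation $H(t_d)+2\log\ell(t_d)=\log d$ has a unique positive solution. Write $\ell_d=\ell(t_d)$. Then $H(t_d)\sim\log d$ and $\ell_d=d^{o(1)}$, and
$$\ell(t)\sim\ell_d\qquad\text{whenever}\quad|H(t)-H(t_d)|=O(\log\log d).\tag{16}$$

**Upper bound.** Apply Proposition 3 with $t=t_d$ and $A=4\ell_d^2$, which Lemma 2 permits for large $d$. Here $d\delta=2\ell_d^2$ and $B=d^{o(1)}$. Hence
$$\log n^*\le(2+o(1))(1+\eta)^2\Lambda\ell_d^2\log d.$$

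**Lower bound.** Fix $\eta\in(0,1/10]$ and a nonzero $C^1$ function $\zeta$ compactly supported in $(0,1)$. Let $h(y)$ be a multiple of $e^{y/2}\zeta(y/y_0)$ with $\sup|h|=1$. Expanding the square, in which the cross term integrates to zero, gives
$$\frac{\int(h')^2e^{-y}\,dy}{\int h^2e^{-y}\,dy}=\frac14+\frac{\int(\zeta')^2}{y_0^2\int\zeta^2}.$$
Choose $y_0$ large and then $\omega>0$ small, so that $h^*(y):=\max_{|y'-y|\le\omega}|h'(y')|$ satisfies
$$(4-\eta)\int(h^*)^2e^{-y}\,dy<\int h^2e^{-y}\,dy.\tag{17}$$

Define $t$ by $\tau(t)=\tau(t_d)\log^3d$. By (16), $\ell(t)\sim\ell_d$. Put
$$\varphi(z)=\mathrm{sign}(z)\,h\Big(\frac{|z|-t}{\ell(t)}\Big),\qquad A=(4-\eta)\ell(t)^2.$$
Since $\ell'\to0$, we have $\ell(t)=o(t)$. Uniformly for bounded $y$, we also have $\ell(t+y\ell(t))\sim\ell(t)$ and $H(t+y\ell(t))-H(t)\to y$. Consequently $\ell(t)\,q(t+y\ell(t))/\tau(t)\to e^{-y}$, uniformly for bounded $y$.

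If $C_0\ge2/\omega$, then $r\le\omega\ell(t)$, and a change of variables gives
$$v=(2+o(1))\,\tau(t)\int h^2e^{-y}\,dy,\qquad E_\mu(\varphi^*)^2\le(2+o(1))\frac{\tau(t)}{\ell(t)^2}\int(h^*)^2e^{-y}\,dy,$$
as well as $\mu(\varphi^*>0)=O(\tau(t))$. By (17), $\varphi$ is an $(A,C_0)$-profile for a fixed large $C_0$ and all large $d$.

Moreover $K_d\asymp\ell_d^2\log^3d$. Proposition 4 therefore applies, and the second term attains its minimum:
$$u_d=(1+o(1))\,\tfrac12(1-5\eta)(4-\eta)\,\Lambda\ell_d^2\log d.$$
Let $\eta\to0$ in both bounds. ∎

### A.7 Proof of Theorem 7

Implied constants in this proof depend only on $\mu$, once $d$ is large. The hypothesis gives $\tau(t)\asymp(1+t)^{-a}$ and $\ell(t)\asymp1+t$ for $t\ge0$. Choose $t=\{d/(\Lambda\log d)\}^{1/(a+2)}$, so that
$$d\,t^{-a}=\Lambda t^2\log d=d^{2/(a+2)}(\Lambda\log d)^{a/(a+2)}=:L_d.$$

**Upper bound.** Apply Proposition 3 with $\eta=1$ and $A=4\max_{[0,t]}\ell^2\asymp t^2$. Then $d\delta\asymp L_d$, and $B\le d$ for large $d$. Thus $\log n^*\lesssim L_d$.

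**Lower bound.** Let $\varphi(z)=\mathrm{sign}(z)\,\zeta(|z|/t-1)$, where $\zeta$ is a fixed nonzero $C^1$ function compactly supported in $(0,1)$ with $|\zeta|\le1$. Then $v\asymp t^{-a}$ and $\mathrm{Lip}(\varphi)\lesssim1/t$.

For $r\le t/2$, the function $\varphi^*$ vanishes outside $t/2\le|z|\le5t/2$. Hence $\mu(\varphi^*>0)\lesssim v$ and $E_\mu(\varphi^*)^2\lesssim v/t^2$. So $\varphi$ is an $(A,C_0)$-profile with $A=c_2t^2$, for a small $c_2\le1/4$ and a large $C_0$, both depending only on $\mu$.

Now $K_d\asymp L_d$, so $K_d/(A+\log^2d)\to\infty$. Also $\log\{d/(\Lambda A)\}\sim\frac a{a+2}\log d$. With $\eta=1/10$, both terms in the definition of $u_d$ are of order $L_d$. Proposition 4 gives $\log n^*\gtrsim L_d$. ∎
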